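# THE SECOND WELFARE THEOREM FOR SMALL COALITIONS IN NONCONVEX ECONOMIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an economy with $\ell$ goods, free disposal and locally nonsatiated consumers, with no convexity or smoothness assumption. We prove that if no coalition of at most $\ell$ agents can improve on an allocation, then some price is a Clarke normal for every agent and a limiting (Mordukhovich) normal for all but at most $\ell-1$ agents. No fixed bound on the size of coalitions brings the worst-case number of exceptions below $\lfloor \ell/6\rfloor$. For $\ell\ge 6$, a common limiting normal may fail to exist even when only the grand coalition can improve. The exceptions disappear with coalitions of size $\ell+s$, where $s$ counts the agents whose sets are not derivable. For $\ell\ge6$ this size is exact to within six.

## 1. INTRODUCTION

This paper asks how much efficiency is needed for marginal prices to exist in an economy that is neither convex nor smooth. The second welfare theorem derives such prices from Pareto optimality. Guesnerie [12] proved it for nonconvex economies under a restriction on the tangent cones. Cornet [7] removed the restriction by using Clarke's normal cone, and showed that, under free disposal, local nonsatiation is the only assumption needed (see also [4]). Khan [16], Mordukhovich [20] and Jofré and Rivera [14] later obtained prices in the limiting normal cone. That cone is smaller than Clarke's and may be nonconvex. It is the one used in subsequent extensions such as [13].

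All these theorems assume that the economy as a whole cannot be profitably reorganized. Agents who deal in small groups can only be expected to exhaust the gains available to small groups. In convex economies the difference is harmless: under suitable assumptions, efficiency within groups of about $\ell$ traders, and sometimes within pairs, implies Pareto optimality (Feldman [9], Madden [18], Graham et al. [11], Goldman and Starr [10]; see [3] for a related result on the core). Without convexity this implication fails for every bound on the size of the groups, and the theorems above do not apply.

We show that marginal prices exist nevertheless, and that the two normal cones behave very differently. Under free disposal and local nonsatiation, efficiency within groups of $\ell$ agents gives a price that is a Clarke normal for everyone and a limiting normal for all but $\ell-1$ agents. To obtain a limiting normal for everyone, one may need the efficiency of the entire economy, however many agents it has, as soon as there are six goods. Thus the hypothesis of Cornet's free disposal theorem can be weakened drastically, whereas for its modern refinement even the efficiency of all proper coalitions is not enough.

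Section 2 describes the model. Section 3 states the existence theorem (Theorem 3.1), the impossibility theorem (Theorem 3.3), and the coalition size at which the exceptions vanish (Theorem 3.4). The proofs are in Section 4. The existence theorem rests on a fixed point argument, and the impossibility theorem on an explicit self-similar construction (Lemma 4.3).

## 2. THE MODEL

We use the model of [7], with $\ell$ goods, $m$ consumers and $n$ firms. Consumer $i$ has a consumption set $X_i\subset\mathbb R^\ell$ and a strict preference correspondence $P_i$, which need not be complete or transitive. Firm $j$ has a production set $Y_j\subset\mathbb R^\ell$, and $\omega$ is the total endowment. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for $(1,\dots,1)$, and $x\gg0$ when all coordinates of $x$ are positive. The price simplex is $\Pi=\{p\ge0:\ p\cdot\mathbf 1=1\}$.

An *allocation* consists of $x_i^*\in X_i$ and $y_j^*\in Y_j$ with $\sum_i x_i^*-\sum_j y_j^*=\omega$. Let $P_i^*=P_i(x_1^*,\dots,x_m^*)$. **Throughout the paper we assume local nonsatiation:** $x_i^*\in\operatorname{cl}P_i^*$ for all $i$. Consumers and firms are both called agents, and to each agent $a$ we associate the set
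$$Z_a=x_i^*-\operatorname{cl}P_i^*\ \text{ if $a$ is consumer $i$},\qquad Z_a=\operatorname{cl}Y_j-y_j^*\ \text{ if $a$ is firm $j$}.$$
It is closed and contains $0$. Up to closure, it is the set of net quantities that the agent can release to the others.

**DEFINITION 2.1** A coalition $J$ of agents *can improve* if there are $z_a\in Z_a$ $(a\in J)$ with $\sum_{a\in J}z_a\gg0$. The allocation is *$k$-optimal* if no coalition of at most $k$ agents can improve.

Since the inequality is strict, the closures play no role here. An improving coalition makes all its consumers strictly better off and is left with a surplus of every good.

**REMARK 2.1** Free disposal enters only through this definition, which counts such a surplus as harmless. An allocation that is a free disposal weak Pareto optimum in the sense of [7] is $k$-optimal for every $k$. As in [7], allocations with unused resources are covered by adding a firm with production set $-\mathbb R^\ell_+$.

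**REMARK 2.2** No fixed $k$ makes $k$-optimality imply Pareto optimality, even with two goods and piecewise linear frontiers. Give $k$ agents the set $\{0,(1,-1)\}-\mathbb R^2_+$, and one more agent the set $\{0,(\tfrac12-k,\ k+1)\}-\mathbb R^2_+$. The $k+1$ agents together can improve, and no smaller coalition can.

We now recall the normal cones (see [6], [21]). Let $Z$ be closed and $z\in Z$. A vector $p$ is a *proximal normal* to $Z$ at $z$ if, for some $M$,
$$p\cdot(z'-z)\le M\|z'-z\|^2\quad\text{for all } z'\in Z.$$
It is enough that such an inequality hold for $z'$ near $z$. The *limiting normal cone* $L_Z(z)$ is the set of limits of proximal normals at points of $Z$ tending to $z$. *Clarke's normal cone* $N_Z(z)$ is its closed convex hull. We shall use the following property [21, Theorems 6.26 and 6.28]: if $p\cdot v\le0$ for all $p\in N_Z(0)$, then
$$\operatorname{dist}(z+\tau v,Z)/\tau\to0\quad\text{as }\tau\downarrow0\text{ and }z\to0\text{ in }Z.\tag{1}$$
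We abbreviate $L_a=L_{Z_a}(0)$ and $N_a=N_{Z_a}(0)$.

**DEFINITION 2.2** A nonzero vector $p$ is a *Clarke price* of the allocation if $p\in N_a$ for all $a$. It is a *limiting price* if $p\in L_a$ for all $a$.

An allocation has a Clarke price exactly when it is a price quasi-equilibrium in the sense of [7]. The difference between the two notions is visible at an inward kink of a cost curve. A limiting price must equal one of the two one-sided marginal costs, whereas a Clarke price may be anything between them.

**DEFINITION 2.3** The set $Z_a$ is *derivable* if $\operatorname{dist}(\tau v,Z_a)=o(\tau)$ as $\tau\downarrow0$ whenever $v=\lim z_\nu/\tau_\nu$ for some $z_\nu\in Z_a$ and $\tau_\nu\downarrow0$.

This is geometric derivability at $0$ in the sense of [21, Definition 6.1]. It holds for convex sets, Clarke regular sets, semialgebraic sets, and finite unions of such sets.

## 3. STATEMENT OF THE RESULTS

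The first theorem places no restriction on the sets $Z_a$.

**THEOREM 3.1** *Every $\ell$-optimal allocation has a Clarke price $p\in\Pi$ such that $p\in L_a$ for all but at most $\ell-1$ agents.*

Neither number depends on the size of the economy. Agents with the same set $Z_a$ are exceptional together or not at all, so we obtain:

**COROLLARY 3.2** *If every agent has the same set $Z_a$ as at least $\ell-1$ other agents, then an $\ell$-optimal allocation has a limiting price.*

One might expect the exceptions in Theorem 3.1 to be an artifact of the proof, or to disappear when somewhat larger coalitions are admitted. Our second theorem shows that this is not so. Call an economy *standard* if every production set is closed and satisfies $Y_j-\mathbb R^\ell_+\subset Y_j$, and if every consumer has the consumption set $\mathbb R^\ell_+$ and a Lipschitz, nondecreasing utility function that increases strictly in the direction $\mathbf 1$.

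**THEOREM 3.3** *Let $k\ge1$, $r\ge1$ and $\ell\ge6r$. There is a standard economy with $\ell$ goods and $r(k+1)$ agents, and an allocation, such that:*

*(a) if $|J|\le k$, $z_a\in Z_a$ and $\sum_{a\in J}z_a\ge0$, then $z_a=0$ for all $a\in J$; in particular the allocation is $k$-optimal;*

*(b) every nonzero $p\in\mathbb R^\ell$ lies outside $L_a$ for at least $r$ agents.*

*Each agent may be taken to be a consumer or a firm, at will.*

Taking $r=\lfloor\ell/6\rfloor$ shows that, for every fixed $k\ge\ell$, the worst-case number of exceptions lies between $\lfloor\ell/6\rfloor$ and $\ell-1$. Taking $r=1$ gives an economy with six goods and any prescribed number $k+1$ of agents in which **no proper coalition can improve, and yet there is no limiting price**. In geometric terms, the separation theorem with limiting normals has no finite Helly number in $\mathbb R^6$.

The next theorem identifies the parameter that governs the required size of coalitions.

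**THEOREM 3.4** *(a) If at most $s$ of the sets $Z_a$ are not derivable, then an $(\ell+s)$-optimal allocation has a limiting price in $\Pi$.*

*(b) For all $\ell\ge6$ and $s\ge2$, assertion (a) becomes false if $\ell+s$ is replaced by $\ell+s-7$, even for standard economies.*

In particular, coalitions of size $\ell$ suffice in semialgebraic economies. For arbitrary sets, the failure described in Theorem 3.3 is at least small when $k$ is large.

**PROPOSITION 3.5** *At a $k$-optimal allocation there is a vector $p\ge0$ with $\|p\|=1$ and $\operatorname{dist}(p,L_a)\le\sqrt{(\ln\ell)/k}$ for all $a$.*

We can now compare these results with earlier ones. A free disposal weak Pareto optimum is $k$-optimal for all $k$. Hence Theorem 3.4(a) contains Theorem 3.3 of [7] together with its refinement by limiting normals ([16], [20], [14]).

The Clarke half of Theorem 3.1, taken alone, follows quickly from [7]. Any $\ell$ of the convex sets $N_a\cap\Pi$ meet, by Cornet's theorem applied to the coalition, so all of them meet, by Helly's theorem. This argument says nothing about the nonconvex cones $L_a$, which are the subject of the statements above.

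Several ideas in the proofs come from elsewhere. The use of colours in the proof of Theorem 3.1 is modelled on the colourful theorems of Bárány [2] and of Kalai and Meshulam [15]. Lemma 4.2 is the greedy argument familiar from dimension-free versions of the theorems of Carathéodory and Helly (see [1]). The set $D$ of Lemma 4.3 is built like a stable bridge in a differential game [17]. Bressan [5] found an earlier conflict between fixed point arguments and variational ones, in a different separation problem.

**REMARK 3.1** The size $\ell$ in Theorem 3.1 cannot be reduced, even in convex economies. Let $b_1,\dots,b_\ell$ be the canonical basis and put $Z_a=\mathbb R_+\big(b_a-\frac{1}{\ell+1}\mathbf 1\big)-\mathbb R^\ell_+$ for $a=1,\dots,\ell$. A coalition without agent $a$ cannot release a positive amount of good $a$. The $\ell$ agents together can improve, so by convexity there is no Clarke price.

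## 4. PROOFS

We begin with a standard ascent principle: a price that is not a limiting normal leaves room for profit at a linear rate.

**LEMMA 4.1** *Let $Z$ be closed, $0\in Z$ and $0<\varepsilon<\operatorname{dist}(p,L_Z(0))$. There is $\eta>0$ with the following properties.*

*(a) If $z\in Z$, $\|z\|\le\eta$, $\|p'-p\|\le\eta$ and $0<\tau\le\eta$, then some $z'\in Z$ satisfies $\|z'-z\|\le\tau$ and $p'\cdot(z'-z)\ge\varepsilon\tau$.*

*(b) There is a $1$-Lipschitz path $g:[0,\eta]\to Z$ with $g(0)=0$ and $p\cdot g(\tau)\ge\varepsilon\tau$ for all $\tau$.*

**PROOF.** By the definition of $L_Z(0)$, we can choose $\eta$ so that every proximal normal at a point of norm at most $2\eta$ is at distance more than $\varepsilon$ from every $p'$ with $\|p'-p\|\le\eta$. For $\beta>0$, maximize the smooth function
$$w\mapsto p'\cdot(w-z)-\varepsilon\sqrt{\|w-z\|^2+\beta^2}$$
over the points $w\in Z$ with $\|w-z\|\le\tau$. At a maximizer with $\|w-z\|<\tau$, the gradient would be a proximal normal within $\varepsilon$ of $p'$, which is excluded. Hence $\|w-z\|=\tau$, and comparison with the value at $z$ gives $p'\cdot(w-z)\ge\varepsilon\tau-\varepsilon\beta$. Letting $\beta\to0$ proves (a).

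For (b), apply (a) $\nu$ times in succession, starting from $0$, with $p'=p$ and $\tau=\eta/\nu$. Interpolate linearly, and let $\nu\to\infty$ along a subsequence given by Ascoli's theorem. ∎

**PROOF OF THEOREM 3.1** Suppose that the conclusion fails. We attach to each $p\in\Pi$ a list of $\ell$ paths. Each path has an owner and a colour, and the colours within a list are distinct.

- If $p\notin N_a$ for some agent $a$, choose a vector $v$ in the polar of $N_a$ with $p\cdot v>0$. The list consists of $\ell$ copies of the path $\tau\mapsto\tau v$. They are all owned by $a$, and they carry $\ell$ auxiliary colours that are not names of agents.
- Otherwise $p$ is a Clarke price, so $p\notin L_a$ for $\ell$ distinct agents $a$. For each of them take a path in $Z_a$ given by Lemma 4.1(b), with owner $a$ and colour $a$.

In both cases there are $c,\eta>0$ and a neighborhood $U$ of $p$ such that every path $g$ of the list satisfies
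$$p'\cdot g(\tau)\ge c\tau\qquad(p'\in U,\ 0\le\tau\le\eta).\tag{2}$$
Cover $\Pi$ by finitely many of these neighborhoods, and take the smallest $c$ and $\eta$. Triangulate $\Pi$ so finely that the closed star of each vertex lies in one of the neighborhoods. Give the vertex the corresponding list.

For a face $F$ of the triangulation, define a simplicial complex $K(F)$ as follows. Its vertices are the coloured paths in the lists of the vertices of $F$. Its simplices are the sets of at most $\ell$ such paths with distinct colours. All these paths satisfy (2) for $p'\in F$, and $K(F')\subset K(F)$ when $F'\subset F$.

The complex $K(F)$ is the $(\ell-1)$-skeleton of a join of at least $\ell$ nonempty finite sets, one for each colour that occurs. Such a join is $(\ell-2)$-connected [19, Proposition 4.4.3], and therefore so is its $(\ell-1)$-skeleton. Since $\dim F\le\ell-1$, any continuous map from the boundary of $F$ to $K(F)$ extends to $F$. By induction on the dimension of the faces, we obtain a continuous map $\lambda$ on $\Pi$ that sends each face $F$ into $K(F)$.

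Let $\lambda_g(p)$ be the barycentric coordinates of $\lambda(p)$. For $0<\tau\le\eta$ put
$$G_\tau(p)=\sum_g g\big(\tau\lambda_g(p)\big).$$
This map is continuous, and $p\cdot G_\tau(p)\ge c\tau$ by (2). The Gale–Nikaido–Debreu lemma [8, 5.6] states that a continuous map $\zeta:\Pi\to\mathbb R^\ell$ with $p\cdot\zeta(p)\le0$ for all $p$ satisfies $\zeta(p)\le0$ at some $p$. Applied to $\zeta=c\tau\mathbf 1-G_\tau$, it gives a point $p$ with $G_\tau(p)\ge c\tau\mathbf 1$.

At most $\ell$ paths have positive weight at this point. Group them by owner. Because their colours are distinct, each owner $a$ has at most one path of the second kind. The contribution of $a$ is thus a point of $Z_a$ of norm at most $\tau$, plus at most $\ell$ vectors $\tau'v$. Here $\tau'\le\tau$, and $v$ belongs to a fixed finite subset of the polar of $N_a$. Applying (1) at most $\ell$ times shows that this contribution is within $o(\tau)$ of $Z_a$. For small $\tau$ the owners therefore form a coalition of at most $\ell$ agents that can improve, a contradiction. ∎

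**LEMMA 4.2** *Let $\varepsilon>0$, and suppose that every unit vector $p\ge0$ satisfies $\operatorname{dist}(p,L_a)>\varepsilon$ for some $a$. Let $k$ satisfy $\ell(1-\varepsilon^2)^k<1$. Then there are $c,C>0$ such that, for all small $\tau>0$, one can find $z_a\in Z_a$, at most $k$ of them nonzero, with $\|z_a\|\le C\tau$ and $\sum_az_a\ge c\tau\mathbf 1$.*

**PROOF.** Note that $\varepsilon<1$, since $0\in L_a$. By compactness there is a single $\eta$ such that, for every unit vector $p\ge0$, the move described in Lemma 4.1(a) is available at the price $p$ to a suitable agent.

Start with all $z_a=0$ and repeat the following step $k$ times. Let $u$ be the positive part of $\tau\mathbf 1-\sum_az_a$, and stop if $u=0$. Otherwise move the agent associated with $u/\|u\|$, within that agent's set, by a vector $w$ with
$$\|w\|\le\varepsilon\|u\|,\qquad u\cdot w\ge\varepsilon^2\|u\|^2.$$
The new positive part has norm at most $\|u-w\|\le\sqrt{1-\varepsilon^2}\,\|u\|$. Each move has length at most $\tau\sqrt\ell$, so all the steps are possible when $k\tau\sqrt\ell\le\eta$. At the end $\|u\|\le(1-c)\tau$, where $c=1-\sqrt{\ell(1-\varepsilon^2)^k}>0$. Hence $\sum_a z_a\ge c\tau\mathbf 1$. ∎

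**PROOF OF PROPOSITION 3.5** If the conclusion fails, then by compactness the hypothesis of Lemma 4.2 holds for some $\varepsilon>\sqrt{(\ln\ell)/k}$. We have $\ell(1-\varepsilon^2)^k\le\ell \exp(-k\varepsilon^2)<1$, so a coalition of at most $k$ agents can improve. ∎

**PROOF OF THEOREM 3.4(a)** If there is no limiting price in $\Pi$, then Lemma 4.2 applies for some $\varepsilon$ and $k$. Let $z_a(\tau)$ be the vectors it provides. Along a sequence $\tau_\nu\downarrow0$ we have $z_a(\tau_\nu)/\tau_\nu\to v_a$ for all $a$, and $\sum_av_a\gg0$.

By Carathéodory's theorem for cones, the sum of the $v_a$ over the agents with derivable sets can be written $\sum_{a\in J}\mu_av_a$, where $\mu_a\ge0$ and $J$ consists of at most $\ell$ of these agents. For $a\in J$, derivability gives a point of $Z_a$ of the form $\tau_\nu\mu_av_a+o(\tau_\nu)$. Let the agents with nonderivable sets keep $z_a(\tau_\nu)$. These vectors add up to $\tau_\nu\sum_av_a+o(\tau_\nu)$. For large $\nu$, a coalition of at most $\ell+s$ agents can therefore improve. ∎

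We turn to the construction behind Theorem 3.3. Points of $\mathbb R^3$ are written $(t,y,z)$ and are called *triples*. We put $d=(0,-1,1)$. For $\xi\in\mathbb R^3\times\mathbb R^3$, let $\sigma(\xi)$ be the sum of its two $t$-coordinates. Given $k\ge1$, set
$$q=10k,\qquad \Lambda=q^{2k+2}.$$
A set $X$ is *self-similar* if $\Lambda X=X$.

Let $f$ be the function on $[1,\Lambda]$ that is affine between the nodes
$$f(1)=0,\qquad f(q^{2i})=q^i\ \ (i=1,\dots,k),\qquad f(\Lambda)=0.$$
Its first slope is $q/(q^2-1)\le2/q$. For $2\le i\le k$, its slope on the piece ending at $q^{2i}$ is $1/(q^i+q^{i-1})$. Its last slope lies in $(-1,0)$. In particular, $f$ is concave and increasing on $[1,q^{2k}]$.

For $j=1,\dots,k$ define
$$\gamma_j(t)=\big(t,\ f(t),\ \min\{q^{-j}f(t),1\}\big)\qquad(1\le t\le\Lambda),$$
and extend $\gamma_j$ to $[0,\infty)$ by $\gamma_j(\Lambda t)=\Lambda\gamma_j(t)$ and $\gamma_j(0)=0$. Its image $\Gamma_j$ is closed and self-similar. The set $V_j$ of its velocities $(1,y',z')$ is finite, and each of them satisfies
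$$|y'|<1,\qquad|z'|<1,\qquad z'>q^{-j}y'-q^{-2j-1}.\tag{3}$$
It suffices to check the last inequality on $[1,\Lambda]$. Where $f<q^j$ we have $z'=q^{-j}y'$. Where $f>q^j$ we have $z'=0$ and $y'<q^{-j-1}$.

Finally, let $S$ be the set of all triples $x-\mu d$, where $\mu\ge0$ and $x$ is a sum of at most $k-1$ points of $\Gamma_1\cup\dots\cup\Gamma_k$. This set is self-similar. It is closed, because the curves lie in the cone $\{|y|,|z|\le t\}$ and $d$ has $t$-coordinate zero.

**LEMMA 4.3** *There are a closed self-similar set $D\subset\mathbb R^3\times\mathbb R^3$ and a finite family $\mathcal W$ of closed convex cones such that:*

*(a) $D\cap(S\times S)=\{0\}$, and $\sigma>0$ on $D\setminus\{0\}$;*

*(b) $\sigma\ge0$ on each $W\in\mathcal W$, and the interior of $W$ contains $V_j\times\{0\}$ or $\{0\}\times V_j$ for some $j$;*

*(c) for each $\xi\in D\setminus\{0\}$ there is $W\in\mathcal W$ such that $\xi+w\in D$ for all sufficiently small $w\in W$.*

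The idea is to move the first triple in $k$ stages, stage $j$ being subject only to the constraints (3) for the $j$-th curve. Either $y$ falls below the concave function $f$, or $z$ gains almost $k$ units in all. In both cases the triple has left $S$. It is then held nearly still while the second triple does the same on a larger scale. At every moment, one of the two triples is outside $S$.

**PROOF.** *Step 1: a set that misses $S$.* Let $B$ be the compact set of triples such that $|y|,|z|\le q^{2k}+1$ and, for some $i\in\{1,\dots,k\}$,
$$t=q^{2i}\quad\text{and}\quad\big(\,y\le q^i-q^{i-1}\ \text{ or }\ z\ge k-\tfrac12\,\big).$$
Consider a point of $S$ with $t=q^{2i}$. It is built from at most $k-1$ points of the curves, with parameters $t_h$ adding up to $q^{2i}$. Each of these points has $z\le1$, so the point of $S$ has $z\le k-1$.

Put $u_h=\max\{t_h-1,0\}$, so that $q^{2i}-k\le1+\sum_h u_h\le q^{2i}$. The function $u\mapsto f(1+u)$ is concave on $[0,q^{2k}-1]$ and vanishes at $0$, hence it is subadditive there. The $y$-coordinates of the curves are nonnegative. The point of $S$ therefore has
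$$y\ \ge\ \sum_h f(1+u_h)\ \ge\ f\Big(1+\sum_hu_h\Big)\ \ge\ q^i-2k/q\ >\ q^i-q^{i-1}.$$
Thus $B\cap S=\emptyset$. Choose $\rho\in(0,1)$ such that the closed $\rho$-neighborhood $B_\rho$ of $B$ also misses $S$.

*Step 2: one round.* Let $W_j$ be the cone of pairs $((t,y,z),x')\in\mathbb R^3\times\mathbb R^3$ with
$$|y|\le t,\qquad|z|\le t,\qquad z\ge q^{-j}y-q^{-2j-1}t,\qquad\|x'\|\le\rho\,q^{-2k}\,t.$$
By (3), its interior contains $V_j\times\{0\}$. In the rest of the proof, $t,y,z$ denote the coordinates of the first triple of a pair. Put $E_0=(\Lambda^{-1}B_\rho)\times B$ and, for $j=1,\dots,k$,
$$A_j=(E_{j-1}+W_j)\cap\{t\le q^{2j}\},\qquad E_j=A_j\cap\{t=q^{2j},\ y\ge q^j-q^{j-1}\}.$$
These sets are compact. On $E_0$ we have $0<t\le1/q$ and $|y|,|z|\le1/q$.

A point of $A_j$ is a point of $E_0$ plus vectors of $W_1,\dots,W_j$ whose $t$-coordinates add up to at most $q^{2k}$. Consequently,
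$$\text{on }A_j:\qquad t>0,\qquad |y|,|z|\le q^{2k}+1,\qquad\text{the second triple lies in }B_\rho.\tag{4}$$

We claim that $z\ge k-\frac12$ on $E_k$. A point of $E_k$ is reached through points of $E_0,\dots,E_k$ whose successive differences lie in $W_1,\dots,W_k$. Their coordinates $y_j,z_j$ satisfy
$$z_j-z_{j-1}\ge q^{-j}(y_j-y_{j-1})-1/q,\qquad q^{-j}y_j\ge1-1/q\qquad(1\le j\le k).$$
Summation by parts gives
$$z_k\ \ge\ z_0-\frac{y_0}{q}+\Big(1-\frac1q\Big)\sum_{j=1}^k q^{-j}y_j-\frac kq\ \ge\ -\frac2q+k\Big(1-\frac1q\Big)^2-\frac kq\ \ge\ k-\frac{3k+2}{q}\ \ge\ k-\frac12 .$$

Together with (4), this yields the following alternative:
$$\text{a point of $A_j$ with $t=q^{2j}$ lies in $E_j$ with $j<k$, or it lies in $B\times B_\rho$.}\tag{5}$$

*Step 3: alternation.* Let $\Psi(x,x')=(x',\Lambda x)$. Then $\Psi^2$ is multiplication by $\Lambda$, and $\Psi(E_0)=B\times B_\rho$. Define
$$D=\{0\}\cup\bigcup_{\nu\in\mathbb Z}\Psi^\nu(A_1\cup\dots\cup A_k),\qquad\mathcal W=\{W_j,\ \Psi W_j:\ 1\le j\le k\}.$$
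The set $D$ is self-similar. It is closed because $\bigcup_j A_j$ is compact and does not contain $0$.

By (4), every nonzero point of $D$ has two positive $t$-coordinates, and one of its triples lies in $\Lambda^\nu B_\rho$ for some integer $\nu$. That triple is outside $S$, which proves (a). Property (b) follows from the definitions of $W_j$ and $\Psi$.

Since $\Psi$ preserves $D$ and $\mathcal W$, it suffices to check (c) at a point $\xi\in A_j$. If $t<q^{2j}$, the cone $W_j$ serves, because it is convex. Otherwise we use (5). If $\xi\in E_j$ with $j<k$, then $W_{j+1}$ serves. If $\xi\in\Psi(E_0)$, then $\Psi W_1$ serves. ∎

**PROOF OF THEOREM 3.3** *Step 1: the agents.* By Lemma 4.3(a), self-similarity and compactness, there is $\kappa>0$ with
$$\operatorname{dist}(\xi,S\times S)\ge\kappa\,\sigma(\xi)\qquad(\xi\in D).\tag{6}$$
Write $\mathbb R^\ell=(\mathbb R^6)^r\times\mathbb R^{\ell-6r}$. For $x\in\mathbb R^\ell$, let $x^i\in\mathbb R^6$ be its $i$-th block and $x^{-i}$ the vector of its other coordin. For $X\subset\mathbb R^6$ put
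$$X^{[i]}=\{x\in\mathbb R^\ell:\ x^i\in X,\ \|x^{-i}\|\le(\kappa/r)\,\sigma(x^i)\}.$$
There are $r$ *central* agents, with the sets $C_a=-D^{[i]}$ for $i=1,\dots,r$. For each $j=1,\dots,k$ there are $r$ *ordinary* agents of type $j$, each with the set $C_a=(\Gamma_j)^{2r}\times\{0\}$. All these sets are closed and self-similar, and contain $0$. Let $e=(d,\dots,d,0)$, with $2r$ copies of $d$.

*Step 2: small coalitions cannot move.* We claim that
$$|J|\le k,\quad c_a\in C_a,\quad\sum_{a\in J}c_a\in\mathbb R_+e\qquad\Longrightarrow\qquad c_a=0\ \text{ for all }a\in J.\tag{7}$$
Suppose first that $J$ contains a central agent. Then it contains at most $k-1$ ordinary ones. The sum of the vectors $-c_a$ over its central agents thus has each of its $r$ blocks in $S\times S$.

For the $i$-th central agent, let $\xi_i\in D$ be the $i$-th block of $-c_a$. Among the central agents of $J$, choose $i$ with $\sigma(\xi_i)$ maximal. The others contribute a vector of norm at most $(r-1)(\kappa/r)\sigma(\xi_i)$ to block $i$. By (6), $\sigma(\xi_i)=0$, so the vectors of all the central agents vanish.

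In every case, therefore, the vectors of the ordinary agents add up to a multiple of $e$. All $t$-coordinates of $e$ are zero, and $t>0$ on $\Gamma_j\setminus\{0\}$. These vectors vanish too, which proves (7).

Now let $\Omega$ be the convex cone generated by a basis of $\mathbb R^\ell$ whose vectors are close to $e$. If they are close enough, (7) remains true with $\Omega$ in place of $\mathbb R_+e$. Otherwise there would be counterexamples for a sequence of bases tending to $e$. By self-similarity we could normalize them so that $1\le\max_a\|c_a\|\le\Lambda$, and a limit would contradict (7).

Put $Z_a=C_a-\Omega$. The case $|J|=1$ gives $C_a\cap\Omega=\{0\}$. By self-similarity, $\operatorname{dist}(c,\Omega)/\|c\|$ is then bounded away from zero on $C_a\setminus\{0\}$, so $Z_a$ is closed.

Suppose that $|J|\le k$ and $\sum_{a\in J}(c_a-w_a)\in\Omega$, with $c_a\in C_a$ and $w_a\in\Omega$. Then $\sum_{a\in J}c_a\in\Omega$, so all the $c_a$ vanish. Since $\Omega$ is pointed, so do all the $w_a$. This is assertion (a), with $\Omega$ as the positive cone.

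*Step 3: the normals.* A proximal normal to $Z_a$ at $c-w$ is a proximal normal to $C_a$ at $c$. Hence every element of $L_a$ is a limit of proximal normals to $C_a$.

Let $p$ be a proximal normal to $-D^{[i]}$ at $-x$. We show that
$$p\cdot w\ge0\ \text{ for all }w\in W^{[i]},\quad\text{for some }W\in\mathcal W.\tag{8}$$
If $x\ne0$, take $W$ from Lemma 4.3(c) at the point $x^i$. Then $x+w\in D^{[i]}$ for all small $w\in W^{[i]}$, and (8) follows.

If $x=0$, self-similarity gives $p\cdot x'\ge0$ for all $x'\in D^{[i]}$. It also shows that $p\cdot x'/\sigma(x'^{\,i})$ attains a minimum $\mu\ge0$ on $D^{[i]}\setminus\{0\}$. Take $W$ from Lemma 4.3(c) at the $i$-th block of a minimizer. Then $p\cdot w\ge\mu\,\sigma(w^i)\ge0$ on $W^{[i]}$, which is (8) again.

Condition (8) is closed in $p$, since $\mathcal W$ is finite. It therefore holds for every limiting normal of the $i$-th central agent.

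Next let $p$ be a proximal normal to the set of an ordinary agent of type $j$, and let $\pi\in\mathbb R^3$ be any one of the $2r$ triples of $p$. Then
$$\min_{v\in V_j}\pi\cdot v\le0.\tag{9}$$
Otherwise, advancing that triple along $\Gamma_j$ would increase the value of $p$ at a linear rate. Condition (9) is also closed, so it holds for the limiting normals of this agent.

Now fix $p\ne0$. If $p$ is a limiting normal of no central agent, we have $r$ exceptions. If it is a limiting normal of the $i$-th central agent, then by (8) it is strictly positive on the interior of some $W^{[i]}$. By Lemma 4.3(b), there are a type $j$ and a triple $\pi$ of $p$ with $\pi\cdot v>0$ for all $v\in V_j$. By (9), $p$ is not a limiting normal of any of the $r$ agents of type $j$. This proves assertion (b).

*Step 4: the economy.* Make the linear change of coordinates that takes $\Omega$ to $\mathbb R^\ell_+$. Normals transform by the inverse transpose, so (a) and (b) are preserved. Each $Z_a$ is now closed, contains $0$, satisfies $Z_a-\mathbb R^\ell_+\subset Z_a$, and contains no vector $z\gg0$.

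To make agent $a$ a firm, take the production set $Z_a$ and the plan $y^*=0$. To make it a consumer, take $x^*=\mathbf 1$ and the utility function
$$u(x)=\max\{\alpha\in\mathbb R:\ x^*-x+\alpha\mathbf 1\in Z_a\}\qquad(x\in\mathbb R^\ell_+).$$
This formula defines a finite nondecreasing function on $\mathbb R^\ell$ with $u(x+\alpha\mathbf 1)=u(x)+\alpha$. Hence $u$ is Lipschitz. Moreover $u(x^*)=0$, and $u(x)\ge0$ if and only if $x^*-x\in Z_a$. The set $x^*-\operatorname{cl}P^*$ is therefore contained in $Z_a$ and coincides with it near $0$. Both (a) and (b) carry over, and it remains only to put $\omega=m\mathbf 1$. ∎

**PROOF OF THEOREM 3.4(b)** Take the $s$ sets $Z_a\subset\mathbb R^6$ constructed above for $r=1$ and $k=s-1$, and replace them by $Z_a\times(-\mathbb R_+^{\ell-6})$. For $h=7,\dots,\ell$, add an agent with the convex set $\mathbb R_+(b_h-b_1)-\mathbb R^\ell_+$. There are now $\ell+s-6$ agents, and Step 4 above turns them into a standard economy.

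A coalition that omits the added agent $h$ cannot release a positive amount of good $h$. A coalition that omits one of the first $s$ agents cannot release positive amounts of all the first six goods. The allocation is thus $(\ell+s-7)$-optimal.

If $p$ belongs to every $L_a$, its first six coordinates vanish by Theorem 3.3(b). The added agents then impose $0\le p_h\le p_1=0$ for $h\ge7$. Hence $p=0$. ∎

We conclude with two remarks.

**REMARK 4.1** The limiting half of Theorem 3.1 has a version without free disposal. Suppose only that $0$ is not an interior point of $\bigcup_{|J|\le\ell}\sum_{a\in J}Z_a$. Then some unit vector belongs to $L_a$ for all but at most $\ell-1$ agents. If not, carry out the proof of Theorem 3.1 on the unit sphere instead of $\Pi$, using paths of the second kind only. The map $\tau p\mapsto G_\tau(p)$ is continuous on the ball of radius $\eta$, takes its values in the above union, and satisfies $p\cdot G_\eta(p)\ge c\eta$. By Brouwer's theorem its image contains a neighborhood of $0$, a contradiction.

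**REMARK 4.2** We have not determined the exact worst-case number of exceptions between $\lfloor\ell/6\rfloor$ and $\ell-1$. Nor do we know whether six is the least number of goods for which the case $r=1$ of Theorem 3.3 holds for all $k$.
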